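# On the Trade-off Between Dimension and Margin in Sparse Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

An embedding-based retrieval model stores $L$ keys in $\mathbb R^d$ and must separate any $M$ of them from the rest by an inner product. How much dimension does a given margin require? Bangachev, Bresler, Kogan and Polyanskiy answered this for the largest possible margin, of order $M^{-1/2}$. For an inverse-polynomial margin, the known bounds were $\Omega(M)$ and $O(\min\{M^2,\,M\log(L/M)\})$.

We determine the whole trade-off up to a factor that is polylogarithmic in the number of bits of precision. The least dimension that admits margin $2^{-\beta}/\sqrt M$ is
$$\Big(M+\frac{M\log(eL/M)}{\beta}\Big)\cdot(\log\beta)^{O(1)}.$$
In particular, dimension $O(M(\log\log L)^8)$ suffices for an inverse-polynomial margin. The proof separates support entropy and weight precision, as Fan and Tan do to analyze sparse attention. Refining the precision leaves the support entropy unchanged, so precision can replace dimension whenever the discarded part of a vector is small enough. Two recursive constructions produce such truncations. We deduce attention heads of nearly linear width that realize every $M$-sparse pattern, and neighborly polytopes with polynomially bounded integer coordinates.

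## 1 Introduction

Dense retrieval and sparse attention share one geometric task: a query must single out a few keys from a large collection. Two resources limit this task. The dimension determines the cost of an inner product. The margin determines how much noise or rounding the scores can tolerate.

The two extremes are understood. The moment curve works in dimension $2M+1$, with a guaranteed margin of only $L^{-O(M)}$ [2, 4]. Dimension $\Theta(M\log(L/M))$ is necessary and sufficient for the optimal margin $\Theta(M^{-1/2})$ [2]. Problem 1 of [2] asks for the best margin in every dimension. Between the extremes, the known constructions fall well short of the packing lower bound. For $M=\sqrt L$, none of them gives an inverse-polynomial margin in dimension $o(M\log L)$.

A related idea appears in the work of Fan and Tan [1]. They describe a sparse attention pattern by a support and a weight vector, charge these separately at $M\log(eL/M)$ and $M\log(1+2/\epsilon)$, and measure the remainder by the discarded mass. They use this accounting to bound capacity and information loss. We use a similar count to build embeddings. At resolution $\epsilon$, each random coordinate supplies about $\log(1/\epsilon)$ bits, while the cost of the support stays fixed.

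The obstacle is that the vectors which obstruct a margin are not sparse. They have at most $M$ negative entries, but arbitrarily many positive ones. Most of our work goes into re-encoding these vectors so that very little is lost by truncating them. We obtain the following results.

- **Dimension–margin trade-off.** The packing bound is tight up to a factor $O(\log^8\beta)$ for all $L$, $M$ and $\beta$ (Theorem 3.2).
- **Inverse-polynomial margins.** The gap between the upper and lower bounds on the dimension falls from $\min\{M,\log(L/M)\}$ to $\min\{M,(\log\log L)^8\}$ (Corollary 3.3).
- **Attention and polytopes.** The same keys realize prescribed sparse attention weights, and remain neighborly after rounding to $O(\log L)$ bits (Section 5).

Section 2 discusses earlier work. Section 3 states the main theorem and the two basic tools, and Section 4 describes the constructions. Sections 5 and 6 give consequences and open questions. The appendices contain the proofs.

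## 2 Related Work

### 2.1 Dimension and Margin in Retrieval

Weller, Boratko, Naim and Lee [3] studied the top-$M$ retrieval model and proved a sphere-packing bound. Bangachev et al. [2] sharpened that bound and matched it at the optimal margin. They also used Khatri–Rao lifts to obtain inverse-polynomial margins in dimension $\Theta(M^2)$. Theirs is the closest work to ours, and the lower bound in our main theorem is their result. The construction in dimension $2M+1$ goes back to Alon, Frankl and Rödl [4].

### 2.2 Sparse Attention and Neighborly Polytopes

Likhosherstov, Choromanski and Weller [6] approximate sparse attention matrices with width logarithmic in $L$. Sanford, Hsu and Telgarsky [5] compute $M$-sparse averages with width $O(M\log L)$ at finite precision, and with width $O(M)$ at infinite precision. The second construction uses cyclic polytopes. Donoho and Tanner [7] developed the equivalence between neighborliness and nonnegative sparse recovery.

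### 2.3 Tools

- **Support and precision.** We take the attention application from [1], which also uses a two-term accounting. Applying such a count to a random matrix is classical in compressed sensing [8]. So are the block estimate for tails [9] and the use of structured families of supports [10].
- **Recursive splitting and list recovery.** These appear in the group-testing constructions of Ngo, Porat and Rudra [11].
- **Hashing onto neighborly pieces.** Kalai and Wigderson [12] combine projections with moment curves to build neighborly manifolds.

The ingredient that we believe to be new is a way to square the number of keys while the dimension grows by a factor close to one (Section 4.1).

## 3 Support Entropy and Precision: Main Theorem and Basic Tools

### 3.1 Notation and Problem Formulation

We assume $1\le M\le L/3$. Logarithms are to base 2 unless written $\ln$, and $h=\log(eL/M)$. We write $\|\cdot\|$ for the Euclidean or operator norm, $x_T$ for the restriction of $x$ to $T$, and $\operatorname{neg}(\sigma)$ for the number of negative entries of $\sigma$. Constants in $O(\cdot)$ are absolute.

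**Definition 3.1 (Margin).** Unit vectors $v_1,\dots,v_L\in\mathbb R^d$ have *margin* $m$ if, for every $S\subseteq[L]$ with $|S|\le M$, some unit vector $u$ satisfies
$$\langle u,v_x\rangle\ge m\quad(x\in S),\qquad \langle u,v_x\rangle\le -m\quad(x\notin S).$$
Let $d(L,M,\beta)$ be the least dimension in which margin $2^{-\beta}/\sqrt M$ is possible.

The model of [2, 3] requires this only for $|S|=M$. Their lower bounds therefore apply here, and our upper bounds apply there.

**Theorem 3.2 (Dimension–margin trade-off).** There are absolute constants $c,C>0$ and $\beta_0\ge2$ such that, for all $1\le M\le L/3$ and $\beta\ge\beta_0$,
$$c\Big(M+\frac{Mh}{\beta}\Big)\;\le\; d(L,M,\beta)\;\le\; C\Big(M\log^3\beta+\frac{Mh}{\beta}\log^8\beta\Big).$$

At constant $\beta$, this recovers the order $M\log(L/M)$ from [2]. Taking $\beta=\beta_0+a\log(L/M)$ gives the next statement.

**Corollary 3.3 (Inverse-polynomial margin).** For every $a\in(0,1]$, margin $2^{-\beta_0}(M/L)^a/\sqrt M$ is possible in dimension $O(a^{-1}M\log^8h)$.

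### 3.2 From Signed Weights to Queries

It suffices to construct a key matrix that does not shrink any vector with few negative entries. The following is a variant of the convex-hull criterion in [2].

**Lemma 3.4 (Prescribing scores).** Let $V$ have columns $v_1,\dots,v_L$, and suppose that, for some $m>0$,
$$\|V\sigma\|\ge m\|\sigma\|_1\qquad\text{whenever }\operatorname{neg}(\sigma)\le M.\tag{1}$$
Then for every $S$ with $|S|\le M$ and every $y\in\mathbb R^L$, there is a vector $u$ with $\|u\|\le\|y\|_\infty/m$ such that $\langle u,v_x\rangle=y_x$ on $S$ and $\langle u,v_x\rangle\le y_x$ off $S$. In particular, unit columns satisfying (1) have margin $m$.

### 3.3 Paying for the Support with Precision

**Lemma 3.5 (Entropy–precision exchange).** Let $1\le s<n$ be integers, and let $G$ be an $n\times N$ matrix with independent $\mathcal N(0,1/n)$ entries. Let $\mathcal T$ be a nonempty family of at most $2^H$ subsets of $[N]$, each of size at most $s$. Suppose that
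$$U\ge4+\sqrt{\tfrac{2s}{n}\ln\big(e(1+N/s)\big)},\qquad 0<\gamma\le\big(2^H(24U)^n\big)^{-1/(n-s)}.$$
With probability at least $1-2^{1-n}$, all $x\in\mathbb R^N$ and $T\in\mathcal T$ satisfy
$$\|Gx\|\le U\big(\|x\|+\|x\|_1/\sqrt s\big),\tag{2}$$
$$\gamma\|x_T\|\le\|Gx\|+U\big(\|x_{T^c}\|+\|x_{T^c}\|_1/\sqrt s\big).\tag{3}$$

The number of rows only has to exceed the number of retained weights. The support entropy $H$ affects only the precision $\gamma$. In return, (3) is useful only when the discarded part $x_{T^c}$ lies below that precision.

## 4 Constructions: Small Budgets, Large Budgets, and Hashing

We apply Lemma 3.5 in three stages. In Sections 4.1 and 4.2, fix an integer $J\ge2$ and put $r=2^J$.

### 4.1 Small Budgets: Squaring the Number of Keys

The first stage handles at most $r$ negative entries. We order the output coordinates so that an input with few negative entries is already visible in a short prefix.

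**Definition 4.1 (Ladder).** Let $D$ be a positive integer and let $\kappa,\mu\in(0,1]$. A *$(D,\kappa,\mu)$-ladder* on a finite set $X$ is a linear map $W:\mathbb R^X\to\mathbb R^{Dr}$ with $\|W\|\le1$ such that
$$\|(W\sigma)_{[Ds]}\|\ge\kappa\|W\sigma\|,\qquad\|W\sigma\|\ge\mu\|\sigma\|$$
for every integer $1\le s\le r$ and every $\sigma$ with $\operatorname{neg}(\sigma)\le s$.

Rescaling the coordinates makes everything beyond a slightly longer prefix negligible.

**Lemma 4.2 (Sharpening).** Let $W$ be a $(D,\kappa,\mu)$-ladder and let $\eta,\delta\in(0,1]$. Put
$$a=\eta^{-1}\log\frac1{\kappa\delta},\qquad W'=\operatorname{diag}(1^{-a},\dots,(Dr)^{-a})\,W,\qquad\mu'=(Dr)^{-a}\kappa\mu.$$
Then $\|W'\|\le1$. If $1\le s\le r$ and $\operatorname{neg}(\sigma)\le s$, then $\|W'\sigma\|\ge\mu'\|\sigma\|$, and the coordinates of $W'\sigma$ with index above $(1+\eta)Ds$ have norm at most $\delta\|W'\sigma\|$.

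The exponent $a$ depends on $\kappa$ but not on $\mu$. This keeps the losses in the recursion additive.

**Lemma 4.3 (Moment map).** For $B\ge2$ and $j\ge1$, there is a linear map $P:\mathbb R^B\to\mathbb R^{2j+1}$ with $\|P\|\le1$ such that $\|P\sigma\|\ge\nu\|\sigma\|$ whenever $\operatorname{neg}(\sigma)\le j$. Here $0<\nu\le1$ and $\log(1/\nu)=O(j\log B)$.

**Proposition 4.4 (Existence of ladders).** For $0\le i\le J$ and $b=2^i$, there is a $(D_i,\kappa_i,\mu_i)$-ladder on $\{0,1\}^b$ with
$$D_i=O(J^2),\qquad\log(1/\kappa_i)=O(J(b+J)),\qquad\log(1/\mu_i)=O(J^4b).$$

To pass from $X$ to $X\times X$, we regard $\sigma$ as a matrix and encode both its rows and its vector of row sums. Done directly, this doubles the dimension. We avoid the doubling by treating two kinds of rows differently.

A row with at most $J$ negative entries is controlled by its moments, so its ladder encoding can be discarded. A row with more than $J$ negative entries needs its ladder encoding, but it contributes at most one negative row sum. Each negative entry is therefore charged at most $1+1/J$ times. This factor stays bounded when compounded over $J$ steps.

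### 4.2 Large Budgets: A Forest of Ladders

Sharpening a ladder for budget $M$ would cost a factor $\log M$ in precision. We avoid this by applying small-budget ladders to pieces of a forest. Few pieces exceed the small budget, so their locations have little entropy.

**Proposition 4.5 (Forest embedding).** For every $M\ge1$, there is a matrix $V_0$ with $M2^r$ columns of norm at most $1$ and $O(MJ^3)$ rows such that
$$\|V_0\sigma\|\ge2^{-O(J^5r)}\|\sigma\|\qquad\text{whenever }\operatorname{neg}(\sigma)\le M.$$

### 4.3 Hashing and the Final Trade-off

The last stage hashes the $L$ keys into several tables of size $M2^r$. The tables control the mass outside a list of $2M$ keys, and Lemma 3.5 controls the list.

**Proposition 4.6 (Hashing).** Let $r\ge4$ be any integer. Suppose that $V_0$ has $d_0$ rows and $M2^r$ columns of norm at most $1$, and that $\|V_0\rho\|\ge\mu\|\rho\|$ whenever $\operatorname{neg}(\rho)\le M$, where $\mu>0$. Then some matrix with $L$ unit columns and $O((d_0+M)(1+h/r))$ rows satisfies (1) with $m=2^{-O(r)}\mu/\sqrt M$.

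Theorem 3.2 follows by choosing $r$ of order $\beta/\log^5\beta$. Table 1 compares the resulting bounds with earlier ones.

| Construction | Dimension | Guaranteed margin |
|---|---|---|
| Moment curve [2, 4] | $2M+1$ | $L^{-O(M)}$ |
| Khatri–Rao lift [2] | $\Theta(M^2)$ | $L^{-O(1)}$ |
| Optimal-margin embedding [2] | $\Theta(M\log(L/M))$ | $\Theta(M^{-1/2})$ |
| Theorem 3.2, $\beta\asymp h$ | $O(M(\log\log L)^8)$ | $L^{-O(1)}$ |
| Theorem 3.2, $\beta\asymp h\log^5h$ | $O(M(\log\log L)^3)$ | $L^{-O((\log\log L)^5)}$ |

*Table 1: Dimension and margin. Every positive margin requires $d\ge M$.*

**Remark 4.7 (Very small budgets).** Proposition 4.6 also accepts the moment map with $j=M$ as $V_0$. Taking $r$ of order $\beta/M$ gives $d(L,M,\beta)=O(M+M^2h/\beta)$ whenever $\beta\ge CM\log(2M)$, for a suitable absolute constant $C$. This is the better bound when $M$ is very small.

## 5 Implications for Attention and Neighborly Polytopes

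### 5.1 Head Width for Sparse Attention

Fan and Tan [1] show that truncating a softmax distribution and renormalizing it costs Jensen–Shannon divergence
$$f(\alpha)=\ln2+\tfrac{1-\alpha}2\ln(1-\alpha)-\tfrac{2-\alpha}2\ln(2-\alpha),$$
where $\alpha$ is the discarded mass. They also show that $f$ is convex. With Lemma 3.4, this gives the following.

**Corollary 5.1.** For $\beta\ge\beta_0$, there are $L$ unit keys, in the dimension given by the upper bound of Theorem 3.2, with the following property. Let $\epsilon\in(0,1)$, and let $q$ be a probability vector with at most $M$ nonzero entries, the smallest being $q_{\min}$. Then some query $u$ with
$$\|u\|\le2^\beta\sqrt M\,\max\{\ln(1/q_{\min}),\ln(L/\epsilon)\}$$
has softmax distribution $p$ satisfying $D_{\rm JS}(p\,\|\,q)\le\epsilon\ln2$.

For the budget $M=\sqrt L$ proposed in [1], width $O(\sqrt L(\log\log L)^8)$ thus suffices. The query norms are polynomial in $L$ when $\epsilon$ and $q_{\min}$ are inverse-polynomial.

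### 5.2 Quantized Keys

**Corollary 5.2.** There are $L$ integer points in dimension $O(M\log^8h)$, with coordinates of magnitude $L^{O(1)}$, such that every set of at most $M$ of them is the vertex set of a face of their convex hull.

For comparison, the standard integer moment curve has coordinates as large as $L^{2M}$.

## 6 Conclusion and Open Questions

Dimension and precision can be exchanged at nearly the rate allowed by packing, down to dimension nearly linear in $M$. Inverse-polynomial margins therefore do not in general require dimension of order $\min\{M^2,M\log(L/M)\}$.

We have not removed the factor $\log^8\beta$, and we have not optimized its exponent. It remains open whether dimension $O(M)$ always allows an inverse-polynomial margin. For $M\le(\log\log L)^8$, we do not improve the $O(M^2)$ bound of [2] at that margin. Our constructions are probabilistic, and their advantage is asymptotic.

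## Appendix A: Proofs of the Basic Tools

### A.1 Proof of Lemma 3.4

Put $R=\|y\|_\infty/m$. The set
$$\mathcal C=\{V^\top u+z:\ \|u\|\le R,\ z\ge0,\ z_S=0\}$$
is closed and convex. We must show that it contains $y$.

If it does not, some $\sigma$ satisfies $\langle\sigma,y\rangle<\inf_{w\in\mathcal C}\langle\sigma,w\rangle$. The infimum is then finite, so $\sigma\ge0$ off $S$. By (1), the infimum equals
$$-R\|V\sigma\|\le-\|y\|_\infty\|\sigma\|_1\le\langle\sigma,y\rangle,$$
a contradiction.

For the last claim, take $y=1$ on $S$ and $y=-1$ elsewhere, and normalize $u$. ∎

### A.2 Proof of Lemma 3.5

**Upper bound.** A fixed submatrix of $G$ with at most $n$ columns has norm above $2+\tau$ with probability at most $e^{-n\tau^2/2}$ [13, Theorem II.13]. There are at most $(e(1+N/s))^s$ column sets of size $\min\{s,N\}$. Take $\tau=U-2$. Except with probability $e^{-2n}\le2^{-n}$, we then have $\|Gx\|\le U\|x\|$ for every $s$-sparse $x$.

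Split an arbitrary $x$ into blocks of $s$ entries, in decreasing order of magnitude. Each block after the first has Euclidean norm at most $s^{-1/2}$ times the $\ell_1$ norm of the preceding block. Summing over the blocks gives (2).

**Lower bound.** Put $\epsilon=\gamma/U$. For each $T\in\mathcal T$, take an $\epsilon$-net of the unit sphere of $\mathbb R^T$ with at most $(1+2/\epsilon)^s$ points. Counting supports and weights separately, there are at most
$$2^H(1+2/\epsilon)^s\le2^H(3U/\gamma)^s$$
net points in total.

For a fixed unit vector $x$, the variable $n\|Gx\|^2$ is $\chi^2_n$. Since $\gamma\le1/24$, the Chernoff bound gives
$$\Pr(\|Gx\|\le2\gamma)\le(2\sqrt e\,\gamma)^n\le(4\gamma)^n.$$
The probability that this happens at some net point is at most $2^H(12U)^n\gamma^{n-s}\le2^{-n}$.

Outside both exceptional events, every unit vector $x$ supported on a member of $\mathcal T$ has $\|Gx\|\ge2\gamma-U\epsilon=\gamma$. Now write $Gx_T=Gx-Gx_{T^c}$ and apply (2) to obtain (3). ∎

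## Appendix B: Construction of Ladders

### B.1 Proof of Lemma 4.2

The diagonal factors are at most $1$, so $\|W'\|\le1$. The first $Ds$ coordinates give
$$\|W'\sigma\|\ge(Ds)^{-a}\kappa\|W\sigma\|\ge\mu'\|\sigma\|.$$
The coordinates above $(1+\eta)Ds$ have norm at most $(1+\eta)^{-a}(Ds)^{-a}\|W\sigma\|$. Since $1+\eta\ge2^\eta$, we have $(1+\eta)^{-a}\le\kappa\delta$, which proves the tail bound. ∎

### B.2 Proof of Lemma 4.3

Index the entries of $\sigma$ by $x\in\{1/B,\dots,1\}$, and let $m_l=\sum_x\sigma_xx^l$. Set
$$P\sigma=((2j+1)B)^{-1/2}(m_0,\dots,m_{2j}).$$
The Frobenius norm of $P$ is at most $1$.

Let $Q(x)=\prod_{y:\sigma_y<0}(x-y)^2$. Its coefficients have $\ell_1$ norm at most $4^j$. It vanishes where $\sigma$ is negative and is at least $B^{-2j}$ at the other grid points. The positive part of $\sigma$ therefore satisfies
$$\|\sigma_+\|_1\le B^{2j}\sum_x\sigma_xQ(x)\le(2B)^{2j}\max_l|m_l|.$$
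Hence $\|\sigma\|\le\|\sigma\|_1=2\|\sigma_+\|_1-m_0\le3(2B)^{2j}\max_l|m_l|$. ∎

### B.3 Proof of Proposition 4.4

For $i=0$, the identity on $\mathbb R^2$, padded with zeros, is a $(2,1,1)$-ladder. Suppose that $W$ is a $(D,\kappa,\mu)$-ladder on $X=\{0,1\}^b$. We construct a ladder on $X\times X$.

**Step 1: Parameters.** Put $B=2^b$ and $\eta=1/J$, and define
$$D'=\lceil(1+\eta)^2D\rceil+2J+1,\qquad D_+=\lceil(1+\eta)D'\rceil,\qquad N=Dr+B(2J+1)+BDr,$$
$$U=4+\sqrt{2\ln(e(1+N))},\qquad\gamma=(24U(N+1))^{-(J+1)},\qquad\delta=\frac{\gamma}{24U\sqrt N}.$$
Let $W'$ and $\mu'$ come from Lemma 4.2 with these $\eta$ and $\delta$. Let $P$ and $\nu$ come from Lemma 4.3 with $j=J$. Set $\epsilon_1=\delta\mu'$ and $\epsilon_2=\delta\nu\epsilon_1$.

Write $\sigma\in\mathbb R^{X\times X}$ as rows $(\sigma_z)_{z\in X}$, with vector of row sums $\bar\sigma$. Define the linear map
$$E\sigma=\big(W'\bar\sigma,\ (\epsilon_1P\sigma_z)_z,\ (\epsilon_2W'\sigma_z)_z\big)\in\mathbb R^N.$$
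Then $\|E\|\le\sqrt{B+2}$. If $\operatorname{neg}(\sigma)\le r$, the third block gives
$$\|E\sigma\|\ge\epsilon_2\mu'\|\sigma\|=\delta^2\nu(\mu')^2\|\sigma\|.\tag{4}$$

**Step 2: The retained coordinates.** Suppose that $\operatorname{neg}(\sigma)\le s$, where $1\le s\le r$, and let $s_z=\operatorname{neg}(\sigma_z)$. Call row $z$ *clean* if $s_z=0$, *light* if $1\le s_z\le J$, and *heavy* otherwise.

Let $s_0$ be the number of rows that are not clean, or $1$ if there are none. Then $\operatorname{neg}(\bar\sigma)\le s_0\le s$. There are at most $\eta s$ heavy rows, so
$$s_0+\sum_{z\text{ heavy}}s_z\le(1+\eta)s.\tag{5}$$
Let $T$ consist of the following coordinates of $E\sigma$:

- those of index at most $(1+\eta)Ds_0$ in the first block;
- all second-block coordinates of light and heavy rows;
- for each heavy row $z$, its third-block coordinates of index at most $(1+\eta)Ds_z$.

By (5), $|T|\le D's$.

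**Step 3: The discarded coordinates.** The other coordinates form five groups. Each has norm at most $\delta\|E\sigma\|$.

- The tail of the first block and the third-block tails of heavy rows are two groups. Both are bounded by Lemma 4.2.
- The clean rows in the second block and in the third block are two more. A clean row has $\|\sigma_z\|\le\bar\sigma_z$. Each group therefore has norm at most $\epsilon_1\|\bar\sigma\|\le\delta\|W'\bar\sigma\|$.
- The last group consists of the light rows in the third block. Each satisfies $\|\epsilon_2W'\sigma_z\|\le\epsilon_2\nu^{-1}\|P\sigma_z\|=\delta\|\epsilon_1P\sigma_z\|$.

The groups are disjoint, so
$$\|(E\sigma)_{T^c}\|\le\sqrt5\,\delta\|E\sigma\|\le3\delta\|E\sigma\|.\tag{6}$$

**Step 4: Compression.** Let $\Gamma$ be a $D_+r\times N$ standard Gaussian matrix. For each $1\le s\le r$, apply Lemma 3.5 to its first $n=D_+s$ rows, divided by $\sqrt n$. Use sparsity $D's$ and the family of all sets of at most that size.

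This family has at most $(N+1)^n$ members, and $n/(n-D's)\le J+1$. Our $U$ and $\gamma$ are therefore admissible. Since $\sum_{s\ge1}2^{1-D_+s}<1$, one matrix $\Gamma$ works for every $s$.

By (2), $\|\Gamma\|\le A:=2U\sqrt{ND_+r}$. By (3) and (6),
$$\|(\Gamma E\sigma)_{[D_+s]}\|\ge\big(\gamma(1-3\delta)-6U\sqrt N\delta\big)\|E\sigma\|\ge\tfrac\gamma2\|E\sigma\|.$$
Together with (4), this shows that $\Gamma E/(A\sqrt{B+2})$ is a $(D_+,\kappa_+,\mu_+)$-ladder, where
$$\kappa_+=\frac{\gamma}{2A},\qquad\mu_+=\frac{\gamma\delta^2\nu(\mu')^2}{2A\sqrt{B+2}}.$$

**Step 5: Solving the recursion.** We have $D_{i+1}\le(1+1/J)^3D_i+4J+5$. Hence $D_i\le e^3(2+J(4J+5))=O(J^2)$ for all $i\le J$.

It follows that $\log N=O(b+J)$. The quantities $\log(1/\gamma)$, $\log(1/\delta)$ and $\log(1/\kappa_+)$ are then all $O(J(b+J))$. None of them depends on $\kappa$ or $\mu$, so the bound on $\kappa_i$ holds at every level.

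In Lemma 4.2 we therefore have $a=O(J^2(b+J))$ and $\log(Dr)=O(J)$. Writing $\lambda_i=\log(1/\mu_i)$, we obtain
$$\lambda_0=0,\qquad\lambda_{i+1}\le2\lambda_i+O(J^3(2^i+J)).$$
Dividing by $2^{i+1}$ and summing gives $\lambda_i/2^i=O(J^3(i+J))=O(J^4)$. ∎

## Appendix C: Proof of Proposition 4.5

In this appendix and the next, write $\|x\|_*=\|x\|+\|x\|_1/\sqrt M$.

**Step 1: Pieces of the forest.** Identify the columns with the leaves of $M$ complete binary trees of depth $r$. For a node $z$, let $\sigma(z)$ be the sum of $\sigma$ over the leaves below $z$.

A *dyadic interval of level $i$* is an interval $I=[u,u+b]\subseteq[0,r]$, where $b=2^i$ and $b$ divides $u$. A *piece* over $I$ is a pair $\pi=(z,I)$ with $z$ at depth $u$. Its vector $\sigma_\pi\in\mathbb R^{\{0,1\}^b}$ lists the values $\sigma(z')$ at the descendants $z'$ of $z$ at depth $u+b$.

For $i\ge1$, a piece has one *upper child*, formed by $z$ and the first half of $I$. It also has *lower children*, formed by the descendants of $z$ at the midpoint depth and the second half of $I$. Every piece below level $J$ has exactly one parent.

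Let $\operatorname{neg}(\sigma)\le M$. Mark a set of at most $2M$ leaves that includes all negative leaves and at least one leaf of each tree. Also mark all their ancestors. The *load* $s(\pi)$ is the number of marked nodes among those listed in $\sigma_\pi$. Thus $\operatorname{neg}(\sigma_\pi)\le s(\pi)$.

A piece is *heavy* if its load exceeds $r$. It is *visited* if it has level $J$, or if it has positive load and a heavy parent. The load of a child is at most that of its parent, so all heavy pieces are visited. No piece of level $0$ is heavy.

**Step 2: The total load.** The loads of the lower children of $\pi$ sum to $s(\pi)$. The load of the upper child is the number of lower children with positive load. At most $s(\pi)/r$ lower children are heavy. Hence the upper child and the heavy lower children together have load at most $(1+1/r)s(\pi)$.

At each level, the heavy pieces therefore have total load at most $2M(1+1/r)^J\le6M$. All children of $\pi$ together have load at most $2s(\pi)$. Consequently, each level has at most $6M/r$ heavy pieces, and its visited pieces have total load at most $12M$.

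**Step 3: The support entropy.** Fix a level $i$, and write $b=2^i$ and $D=D_i$. Give each piece at this level a block of $Dr$ coordinates. This makes $N_i\le M2^{r+1}Dr$ coordinates in total.

From each visited piece retain the first $\min\{2Ds(\pi),Dr\}$ coordinates. The resulting set $T$ has size at most $24DM$, and it contains the whole block of every heavy piece.

We count the sets $T$ that can arise from all markings. For $i<J$, first choose the heavy pieces at level $i+1$. A set of at most $n$ elements has at most $(en/x)^x$ subsets of size at most $x$, for real $0<x\le n$. The number of choices is therefore at most
$$(er2^{r+1}/6)^{6M/r}\le2^{12M}.$$
These pieces have at most $3M2^b$ children. The loads of the children sum to at most $12M$, so they can be chosen in at most
$$\binom{3M2^b+12M}{12M}=2^{O(Mb)}$$
ways. These data determine $T$. For $i=J$, only the loads of the $M$ top pieces need to be chosen. Thus $H=O(Mb)$ at every level.

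**Step 4: The matrix.** Apply Lemma 3.5 to this family, with $s=24DM$ and $n=48DM$. We obtain a matrix $G_i$ and constants with $U_i=O(\sqrt r)$ and $\log(1/\gamma_i)=O(b+J)$. They satisfy $\|G_iy\|\le U_i\|y\|_*$ and
$$\gamma_i\|y_T\|\le\|G_iy\|+U_i\|y_{T^c}\|_*\tag{7}$$
for all $y$ and all sets $T$ from Step 3.

Sharpen the ladder of Proposition 4.4 with $\eta=1$ and $\delta_i=\gamma_i/(20U_i\sqrt{Dr})$. Call the resulting map $W_i'$ and its lower constant $\mu_i'$. Set
$$\theta_i=\frac{\gamma_i\mu_i'}{160\cdot4^b\,U_i\,r\sqrt{Dr}}.$$
By Lemma 4.2 and Proposition 4.4, $\log(1/\theta_i)=O(J^4b)$.

List the dyadic intervals in preorder: an interval, then all intervals in its first half, then all intervals in its second half. Let $w_I$ be the product of $\theta_{\text{level}(I')}$ over all $I'$ up to and including $I$. Then
$$w_I\le\theta_iw_{I'}\quad\text{if $I$ has level $i$ and $I'$ precedes $I$}.\tag{8}$$
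There are $r/2^i$ intervals at level $i$, so every $w_I$ is at least $2^{-O(J^5r)}$. Define
$$y_i(\sigma)=(w_IW_i'\sigma_\pi)_{\pi=(z,I)\text{ of level }i},\qquad\widetilde V_0\sigma=(G_iy_i(\sigma))_{i=0}^J.$$
This linear map does not depend on the marking, and it has $O(MJ^3)$ rows.

For a standard basis vector, at most $r$ blocks of $y_i$ are nonzero, each of norm at most $1$. The columns of $\widetilde V_0$ therefore have norm at most $r^{O(1)}$.

**Step 5: Unvisited pieces are negligible.** Let $F_I$ be the $\|\cdot\|_*$ norm of the concatenated vectors of all non-heavy pieces over $I$. Put $\Lambda=\max_Iw_IF_I$. The pieces over $[u-1,u]$ list all node values at depth $u$, and none is heavy. Taking $u=r$ gives
$$\Lambda\ge2^{-O(J^5r)}\|\sigma\|.\tag{9}$$

Let $I=[u,u+b]$ have level $i<J$ and parent interval $\hat I$. The unvisited pieces over $I$ are of two kinds.

- *The parent piece is not heavy.* These vectors are either disjoint subvectors of their parents, or are obtained from distinct parents by summing groups of $2^b$ entries. Their combined $\|\cdot\|_*$ norm is at most $2^{b/2}F_{\hat I}$.
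- *The parent piece is heavy and the load is zero.* Then $I$ is the second half of $\hat I$. Each such vector is nonnegative and sums to $\sigma(z)$, where $z$ has depth $u$. Their combined $\|\cdot\|_*$ norm is at most $F_{[u-1,u]}$.

The interval $\hat I$ precedes $I$, and so does $[u-1,u]$ in the second case. By (8),
$$w_I\big\|(\sigma_\pi)_{\pi\text{ unvisited over }I}\big\|_*\le2^{b+1}\theta_i\Lambda.\tag{10}$$
This also holds at level $J$, where every piece is visited.

**Step 6: Detection.** Choose $I$ attaining $\Lambda$. Let $i$ be its level, and write $b=2^i$, $D=D_i$ and $y=y_i(\sigma)$. Let $T$ be the retained set at this level.

Since $2^{b+1}\theta_i\le1/2$, (10) shows that the visited non-heavy pieces over $I$, multiplied by $w_I$, have $\|\cdot\|_*$ norm at least $\Lambda/2$. They have at most $12M2^b$ entries. Their Euclidean norm is therefore at least $\Lambda/(10\cdot2^b)$.

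Lemma 4.2 applies to every visited non-heavy piece at level $i$. The retained part of $W_i'\sigma_\pi$ has norm at least $\frac12\|W_i'\sigma_\pi\|\ge\frac12\mu_i'\|\sigma_\pi\|$. Its tail has norm at most $2\delta_i$ times that of the retained part. In particular,
$$\|y_T\|\ge\frac{\mu_i'\Lambda}{20\cdot2^b}.\tag{11}$$

The vector $y_{T^c}$ consists of these tails and the blocks of unvisited pieces. The tails occupy at most $12MDr$ coordinates, so their $\|\cdot\|_*$ norm is at most $10\sqrt{Dr}\,\delta_i\|y_T\|$. Applying $W_i'$ blockwise increases $\|\cdot\|_*$ by at most a factor $\sqrt{Dr}$. Summing (10) over the at most $r$ intervals of this level gives
$$U_i\|y_{T^c}\|_*\le10U_i\sqrt{Dr}\,\delta_i\|y_T\|+U_ir\sqrt{Dr}\,2^{b+1}\theta_i\Lambda=\frac{\gamma_i}2\|y_T\|+\frac{\gamma_i\mu_i'\Lambda}{80\cdot2^b}.$$
Combining this with (7) and (11), we get
$$\|\widetilde V_0\sigma\|\ge\|G_iy\|\ge\frac{\gamma_i\mu_i'\Lambda}{80\cdot2^b}\ge\theta_i\Lambda.$$
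Now apply (9), and divide $\widetilde V_0$ by its largest column norm. ∎

## Appendix D: Hashing and the Main Results

### D.1 Proof of Proposition 4.6

**Step 1: A short list.** Put $t=\lceil9h/r\rceil$, and choose independent uniformly random maps $g_1,\dots,g_t:[L]\to[M2^r]$. For $|S|=M$, let $Z(S)$ consist of all $x$ such that $g_i(x)\in g_i(S)$ for at least $t/2$ indices $i$. This set contains $S$.

Condition on the hash values of $S$. The elements outside $S$ then belong to $Z(S)$ independently, each with probability at most $2^t2^{-rt/2}\le2^{-rt/4}$. The probability that some $Z(S)$ has at least $2M$ elements is at most
$$\binom LM^22^{-rtM/4}\le2^{2Mh-rtM/4}<1.$$
Fix maps for which this does not happen.

**Step 2: The matrix.** Apply Lemma 3.5 with $N=L$, $s=2M$, $n=4Mt$, and all sets of size at most $2M$. We may take $H=2Mh$. Since $h/t\le r$ and $n-s\ge n/2$, the choices
$$U=4+\sqrt r,\qquad\gamma=2^{-r}(24U)^{-2}$$
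are admissible. Let $G$ be the resulting matrix.

Let $\rho_i(c)=\sum_{x:g_i(x)=c}\sigma_x$, and define
$$\widetilde V\sigma=\Big(t^{-1/2}(V_0\rho_i)_{i\le t},\ \frac{G\sigma}{2U},\ M^{-1/2}\sum_x\sigma_x\Big).$$
This matrix has $td_0+4Mt+1$ rows, and its columns have norm at most $\sqrt3$.

**Step 3: The mass outside the list.** Suppose that $\operatorname{neg}(\sigma)\le M$. Choose an $M$-set $S$ containing the negative entries, and write $Z=Z(S)$. Each $\rho_i$ has at most $M$ negative entries. Hence
$$\bar\rho:=\Big(\frac1t\sum_i\|\rho_i\|^2\Big)^{1/2}\le\mu^{-1}\|\widetilde V\sigma\|.$$
In more than half of the tables, an element $x\notin Z$ lies in a cell containing only nonnegative entries of $\sigma$. Therefore
$$\|\sigma_{Z^c}\|^2\le2\bar\rho^2,\qquad\|\sigma_{Z^c}\|_1\le\frac2t\sum_i\|\rho_i\|_1\le2\sqrt{M2^r}\,\bar\rho.$$
As $r\ge4$, this gives $\|\sigma_{Z^c}\|_*\le2^r\bar\rho$.

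**Step 4: The weights on the list.** By (3),
$$\gamma\|\sigma_Z\|\le2U\|\widetilde V\sigma\|+U2^r\bar\rho.$$
Since $\mu\le1$, this and Step 3 imply $\|\sigma\|\le2^{O(r)}\mu^{-1}\|\widetilde V\sigma\|$. The negative part $\sigma_-$ has at most $M$ nonzero entries, so
$$\|\sigma\|_1=\sum_x\sigma_x+2\|\sigma_-\|_1\le\sqrt M\big(\|\widetilde V\sigma\|+2\|\sigma\|\big)\le2^{O(r)}\mu^{-1}\sqrt M\,\|\widetilde V\sigma\|.$$
Finally, divide $\widetilde V$ by $\sqrt3$ and append one row that makes every column a unit vector. Appending a row cannot decrease the norm of an image. ∎

### D.2 Proof of Theorem 3.2

**Upper bound.** Propositions 4.5 and 4.6 give an absolute constant $C_1\ge1$ with the following property. For each $J\ge2$, there are $L$ unit keys in dimension $O(MJ^3(1+h/2^J))$ that satisfy (1) with
$$m=2^{-C_1J^52^J}/\sqrt M.$$
Let $\beta_0=128C_1$. Given $\beta\ge\beta_0$, choose the largest $J\ge2$ with $C_1J^52^J\le\beta$. Then $J\le\log\beta$, and maximality gives $2^J=\Omega(\beta/\log^5\beta)$. Lemma 3.4 now gives the upper bound.

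**Lower bound.** Theorem 1.5 of [2] states that, for $L\ge3M$, an embedding with margin $m>0$ for all $M$-subsets requires
$$d\ge c'\,\frac{M\log(L/M)}{\log\big(1+2/(m\sqrt M)\big)},$$
where $c'>0$ is absolute. For $m=2^{-\beta}/\sqrt M$, this is $\Omega(Mh/\beta)$.

In addition, any $M$ keys admit all sign patterns, so they are linearly independent. Hence $d\ge M$. ∎

### D.3 Proof of Corollary 5.1

Use the keys from Section D.2. Apply Lemma 3.4 with $S=\operatorname{supp}q$, setting $y_x=\ln q_x$ on $S$ and $y_x=\ln(\epsilon/L)$ elsewhere.

The exponentiated scores equal $q$ on $S$ and sum to at most $\epsilon$ off $S$. Thus $q$ is exactly the renormalized truncation of $p$, and the discarded mass is $\alpha\le\epsilon$. Since $f$ is convex, with $f(0)=0$ and $f(1)=\ln2$,
$$D_{\rm JS}(p\,\|\,q)=f(\alpha)\le\alpha\ln2\le\epsilon\ln2.\qquad∎$$

### D.4 Proof of Corollary 5.2

Use the keys from Section D.2 with $\beta=\beta_0+\log(L/M)$. They have dimension $d=O(M\log^8h)$ and satisfy (1) with $m=2^{-\beta_0}\sqrt M/L$.

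Round each coordinate to the nearest multiple of $m/\sqrt d$. Each column moves by at most $m/2$, so (1) still holds with $m/2$. After scaling, the coordinates are integers of magnitude at most $\sqrt d/m+1=L^{O(1)}$.

For a nonempty set $S$ with $|S|\le M$, apply Lemma 3.4 with $y=0$ on $S$ and $y=-1$ elsewhere. This gives a supporting hyperplane that contains exactly the points indexed by $S$. Taking singletons shows that every point is a vertex. ∎
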